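# Near-Lossless LMI-based Predictive Control of Linear Systems from Noise-Free Data, with a Size Independent of the Time Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive controllers based on linear matrix inequalities (LMIs) need no prediction horizon, and their data-driven versions do not grow with the length of the experiment. Their invariant ellipsoids, however, can exclude many initial states from which the constraints could be met. For linear time-invariant systems with noise-free input-state data and bounded polytopic constraints, we show that this loss can be made arbitrarily small without giving up either property. For every $\varepsilon\in(0,1]$ we construct a semidefinite program whose value at $x$ lies between $J^*(x)$ and $J^*((1+\varepsilon)x)$. Here $J^*$ is the optimal worst-case constrained cost over all causal controllers. The matrices in the program have order $(2n\kappa/\varepsilon)^{O(n)}$, up to the input dimension, where $n$ is the state dimension and $\kappa$ is the aspect ratio of the constraint set in the cost norm. The bound holds for all systems and data, without a rank condition. The resulting nonlinear feedback is recursively feasible and stabilizing. We also prove that every linear parametrization of the input needs an exponent that grows linearly in $n$.

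## 1. Introduction

Model predictive control (MPC) enforces constraints by solving an optimization problem at each sampling instant. For linear systems, a sufficiently long horizon recovers the infinite-horizon constrained optimum (Chmielewski and Manousiouthakis, 1996; Scokaert and Rawlings, 1998). The required horizon depends on the plant and is unbounded even among plants of a fixed order. The LMI formulation of Kothare et al. (1996) has a fixed size instead, but it is restricted to a linear gain and an invariant ellipsoid. Ellipsoidal peak bounds can be poor for stiff systems (Feron, 1994; see Abate et al., 2020).

Both formulations have data-driven counterparts. Coulson et al. (2019) and Berberich et al. (2021) build finite-horizon schemes on the lemma of Willems et al. (2005). Within the informativity framework of van Waarde et al. (2020), the unconstrained suboptimal regulator problem was solved exactly by van Waarde and Mesbahi (2020). Nguyen et al. (2023) added constraints. Their nominal theorem gives a sufficient LMI condition whose size is independent of the data length, and they point out that its ellipsoid can be conservative. Xie et al. (2023, 2024, 2026) extended this approach to noisy data and further uncertainty classes. The first two of these papers name more general feedback laws and cost bounds as a topic for future research.

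Two existing ideas are closest to ours. Inputs can be expanded in a shift-invariant basis, such as Laguerre functions (Wang, 2004; Muehlebach and D'Andrea, 2016). Peaks can be bounded by polynomial instead of quadratic functions (Abate et al., 2020; Fantuzzi and Goluskin, 2020). To our knowledge, no bound was available on the basis size and degree that give a prescribed accuracy in constrained control for *all* plants of a given order.

We prove such a bound, and thereby turn the nominal theorem of Nguyen et al. (2023) into a two-sided statement. For noise-free data from a time-invariant system and bounded constraints, the value $\alpha_q$ of our program satisfies

$$J^*(x)\le \alpha_q(x)\le J^*((1+\varepsilon)x)\qquad\text{for all }x .$$

The size bound depends neither on the data length nor on the time constants or conditioning of the plant. The basis is computed from the poles of the unconstrained regulator. The size is exponential in $n$ and the constants are large, so the contribution is theoretical.

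Section 2 formulates the informativity problem. Section 3 contains the scheme and the main theorem, and Section 4 proves the two lemmas behind it. Section 5 gives a lower bound, Section 6 an example, and Section 7 concludes.

## 2. Data informativity for constrained control

Consider the unknown system

$$x(k+1)=Ax(k)+Bu(k),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

and the data $X_-=[x(0)\cdots x(T-1)]$, $X_+=[x(1)\cdots x(T)]$, $U_-=[u(0)\cdots u(T-1)]$. The consistent systems form the set

$$\Sigma_{\mathcal D}=\{(A,B): X_+=AX_-+BU_-\}.$$

The cost is $J=\sum_{k\ge0}x(k)^\top Qx(k)+u(k)^\top Ru(k)$ with $Q,R\succ0$.

**Assumption 1.** The constraint set $\mathcal W=\{(x,u):c_ix+d_iu\le1,\ i=1,\dots,r\}$ is bounded.

Use the norm $(x^\top Qx+u^\top Ru)^{1/2}$ and balls centred at the origin. Let $\rho_-$ be the radius of the largest ball inside $\mathcal W$ and $\rho_+$ that of the smallest ball containing it. Put $\kappa=\rho_+/\rho_-\ge1$. This number depends only on the design specifications. Symmetry of $\mathcal W$ is not required.

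**Definition 1.** A causal controller $u(k)=\pi_k(x(0),\dots,x(k))$ is *admissible at $x$* if, starting from $x(0)=x$, it keeps $(x(k),u(k))$ in $\mathcal W$ for every system in $\Sigma_{\mathcal D}$. Let $J^*(x)\in[0,\infty]$ be the infimum of $\sup_{\Sigma_{\mathcal D}}J$ over these controllers. The data are *informative for constrained control at $x$* if $J^*(x)<\infty$.

**Problem 1.** Find LMIs, with a size bounded independently of the plant and the data, that decide informativity and attain $J^*$ up to a scaling of $x$ by $1+\varepsilon$.

We first compress the data. Let $p$ be the rank of $[X_-^\top\ U_-^\top]^\top$. Choose $\Theta\in\mathbb R^{T\times p}$ such that

$$E=X_-\Theta,\quad G=U_-\Theta,\quad F=X_+\Theta\qquad\text{satisfy}\qquad E^\top QE+G^\top RG=I .$$

Put $w_i=c_iE+d_iG$, so that $|w_i|\le1/\rho_-$. Throughout, $|\cdot|$ is the Euclidean norm, sequences are indexed by $k\ge0$, and $\|y\|_\infty=\sup_k|y_k|$. Define

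$$\mathcal B=\{v\in\ell_2(\mathbb R^p):Ev_{k+1}=Fv_k\ \ \forall k\}.$$

The next lemma adapts an argument of van Waarde et al. (2020).

**Lemma 1.** $J^*(x)=\inf\{\|v\|_2^2: v\in\mathcal B,\ Ev_0=x,\ w_iv_k\le1\ \ \forall i,k\}$.

*Proof.* Every consistent system satisfies $F=AE+BG$. For $v$ as in the statement, the input $u(k)=Gv_k$ therefore produces $x(k)=Ev_k$ and the cost $\|v\|_2^2$.

Conversely, take an admissible controller, and suppose that all consistent systems have produced the same states up to time $k$. If $z=(x(k),u(k))$ were outside the span of the data columns, some vector $\xi$ orthogonal to that span would have $\xi^\top z=1$. Since $[A\ B]+y\xi^\top$ is consistent for every $y$, the state $x(k+1)$ could take any value, contrary to Assumption 1. Hence $z=(Ev_k,Gv_k)$ for some $v_k$, and $x(k+1)=Fv_k$ for all consistent systems. Induction completes the proof. ∎

Let $(\sigma y)_k=y_{k+1}$, so that $\sigma^*$ is the delay. Put

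$$\mathcal B_0=\{v\in\mathcal B:Ev_0=0\},\qquad \mathcal L=\mathcal B\ominus\mathcal B_0 .$$

The elements of $\mathcal L$ are the optimal unconstrained trajectories. The map $v\mapsto Ev_0$ is injective on $\mathcal L$, so $\nu=\dim\mathcal L\le n$. We assume $\nu\ge1$, since otherwise only $x=0$ has finite cost.

From $\sigma\mathcal B\subseteq\mathcal B$ and $\sigma^*\mathcal B_0\subseteq\mathcal B_0$ we get $\sigma\mathcal L\subseteq\mathcal L$. Write the eigenvalues of $\sigma$ on $\mathcal L$, with multiplicity, as

$$a_j=(1-\delta_j)e^{\mathrm i\theta_j},\qquad 1\ge\delta_1\ge\dots\ge\delta_\nu>0. \tag{2}$$

For full-rank data from a stabilizable plant, these are the usual closed-loop poles of the linear quadratic regulator.

We also need the Blaschke–Potapov factorization and the peak-gain bound of Boyd and Doyle (1987). For $|a_j|<1$, let $b_j=(\sigma^*-\bar a_j)(1-a_j\sigma^*)^{-1}$. This causal all-pass filter is an isometry of $\ell_2$. It satisfies $b_j^*=-a_j+H_j$ and $I-b_jb_j^*=O_j$, where

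$$(H_jy)_k=(1-|a_j|^2)\sum_{l\ge1}\bar a_j^{\,l-1}y_{k+l},\qquad (O_jy)_k=(1-|a_j|^2)\,a_j^k\sum_{l\ge0}\bar a_j^{\,l}y_l . \tag{3}$$

Scalar operators act componentwise on vector sequences, and real spaces are complexified where needed.

**Lemma 2.** Let $\mathcal L\subset\ell_2(\mathbb C^p)$ be any $\sigma$-invariant space of finite dimension $\nu$, with eigenvalues $a_1,\dots,a_\nu$ listed in any order. There are unit vectors $\xi_j$ such that the isometries $M_j=I+(b_j-1)\xi_j\xi_j^*$, $M_{<j}=M_1\cdots M_{j-1}$ and $M=M_1\cdots M_\nu$ have the following properties.

(a) $\ker M^*=\mathcal L$, and the orthogonal projector onto $\mathcal L$ is $\Pi_{\mathcal L}=\sum_jM_{<j}O_j\xi_j\xi_j^*M_{<j}^*$.

(b) A product of $l$ factors $M_j$, and its adjoint, have $\ell_\infty$-gain at most $2l+1$.

*Proof.* Choose an eigenvector $(a_1^k\xi_1)_k\in\mathcal L$. It spans $\ker M_1^*$. Since $M_1^*$ commutes with $\sigma$, the space $M_1^*\mathcal L$ is invariant and carries the remaining eigenvalues. Induction gives $\ker M^*=\mathcal L$, and telescoping $I-MM^*$ gives the formula in (a).

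Each $M_j$ has a unitary realization of order one. A cascade of $l$ factors therefore has a unitary realization $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ of order $l$. Thus $\sum_k\|\mathsf C\mathsf A^k\|_F^2\le l$ and $\sum_k\|\mathsf A^k\mathsf B\|_F^2\le l$. Applying Cauchy–Schwarz to the even and odd terms separately gives $\|\mathsf D\|+\sum_k\|\mathsf C\mathsf A^k\mathsf B\|\le 1+2l$. ∎

## 3. Near-Lossless LMI-based Data-Driven MPC

Fix an integer $q\ge2$. From the poles (2), form $\lambda_j=1-\delta_j/q$ and

$$\mathcal Z=\Big\{\prod_{j=1}^\nu\lambda_j^{\beta_j}e^{\mathrm i\beta_j'\theta_j}:\ \beta,\beta'\in\mathbb Z^\nu,\ \beta\ne0,\ 0\le\beta_j\le2q^9,\ |\beta'_j|\le2q^9\Big\}.$$

This set lies in the open unit disc and is closed under conjugation. Let $\mathcal E$ be the space of real scalar sequences annihilated by

$$\prod_{j=1}^{\nu}(\sigma-a_j)\prod_{z\in\mathcal Z}(\sigma-z).$$

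Let $\mathcal F$ be the span of all pointwise products of between one and $q^2$ elements of $\mathcal E$. It is a $\sigma$-invariant subspace of $\ell_2$. Over $\mathbb C$, the space $\mathcal E$ is spanned by the sequences $z^k$, $z\in\mathcal Z$, and $\nu$ further sequences. Counting their products gives

$$D:=\dim\mathcal F\le\big[(2q^{11}+1)(4q^{11}+1)(q^2+1)\big]^n\le q^{28n}. \tag{4}$$

Stack an orthonormal basis of $\mathcal F$ into a sequence $\varphi_k\in\mathbb R^D$. Then $\varphi_{k+1}=\Lambda\varphi_k$ for a Schur stable matrix $\Lambda$, and $\sum_k\varphi_k\varphi_k^\top=I$. The vectors $\psi_k=[1\ \ \varphi_k^\top]^\top$ span $\mathbb R^{D+1}$.

The main theorem rests on two lemmas, which are proved in Section 4. The first says that $\mathcal E$ contains an almost equally good substitute for every trajectory.

**Lemma 3.** There is an absolute constant $c_1$ with the following property. Let $q\ge2n$ and $\gamma=c_1n^8/q$. For each $v\in\mathcal B$ there is $v'\in\mathcal B$, with components in $\mathcal E$, such that $Ev_0'=Ev_0$,

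$$\|v'\|_2\le(1+\gamma)\|v\|_2,\qquad \operatorname{dist}\big(v_k',\operatorname{Co}\{0,v_0,v_1,\dots\}\big)\le\gamma\|v\|_\infty\quad\forall k .$$

The second lemma concerns the convex cone $\mathcal C$ of sequences of the form

$$\varphi_0^\top P\varphi_0-\varphi_k^\top P\varphi_k+\psi_k^\top Z\psi_k,\qquad P\succeq\Lambda^\top P\Lambda,\quad Z\succeq0 .$$

All sequences in $\mathcal C$ are nonnegative, and $\mathcal C$ contains the square of every element of $\mathbb R+\mathcal F$.

**Lemma 4.** For every $g\in\mathcal F$, the sequence $16D^4\|g\|_\infty^2-g^2$ belongs to $\mathcal C$.

**Theorem 1.** Let the data be generated by (1), and let Assumption 1 hold. Let $\alpha_q(x)$ be the value of the following problem in $\alpha$, $V\in\mathbb R^{p\times D}$ and symmetric $P_i,Z_i$, with $\alpha_q(x)=\infty$ if it is infeasible:

$$\min\ \alpha\quad\text{subject to}$$

$$EV\varphi_0=x,\qquad EV\Lambda=FV,\qquad \begin{bmatrix}\alpha&\operatorname{vec}(V)^\top\\ \operatorname{vec}(V)&I\end{bmatrix}\succeq0, \tag{5a}$$

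$$P_i-\Lambda^\top P_i\Lambda\succeq0,\qquad Z_i\succeq0, \tag{5b}$$

$$1-w_iV\varphi_k=\varphi_0^\top P_i\varphi_0-\varphi_k^\top P_i\varphi_k+\psi_k^\top Z_i\psi_k, \tag{5c}$$

for $i=1,\dots,r$ and $0\le k<(D+1)^2$.

**(i)** For every $q\ge2$, we have $J^*(x)\le\alpha_q(x)$, and the minimum is attained when (5) is feasible. Suppose that (5) is feasible at $x(0)$, is solved at each step, and $u=GV\varphi_0$ is applied. Then, for every system in $\Sigma_{\mathcal D}$, the problem remains feasible, the constraints hold, and $J\le\alpha_q(x(0))$. The origin is asymptotically stable relative to the feasible set.

**(ii)** There is an absolute constant $c$ such that, for $\varepsilon\in(0,1]$ and $q\ge cn^8\kappa/\varepsilon$,

$$J^*(x)\le\alpha_q(x)\le J^*((1+\varepsilon)x)\qquad\forall x\in\mathbb R^n. \tag{6}$$

In particular, feasibility of (5) at $x$ is sufficient for informativity at $x$ and necessary for informativity at $(1+\varepsilon)x$.

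*Proof.* Both sides of (5c) lie in the span of the entries of $\psi_k\psi_k^\top$. This space is $\sigma$-invariant and has dimension at most $(D+1)^2$. By the Cayley–Hamilton theorem, (5c) therefore holds for all $k$. Writing $v_k=V\varphi_k$, problem (5) thus asks exactly for a sequence $v\in\mathcal B$ with components in $\mathcal F$ such that

$$Ev_0=x,\qquad\|v\|_2^2\le\alpha,\qquad 1-w_iv\in\mathcal C\quad\forall i. \tag{7}$$

**(i)** Lemma 1 and (7) give $J^*\le\alpha_q$.

Stability of $\Lambda$ and (5b) imply $P_i\succeq0$. Letting $k\to\infty$ in (5c) gives $\varphi_0^\top P_i\varphi_0\le1$, and hence $\varphi_k^\top P_i\varphi_k\le1$ for all $k$. This bounds $P_i$. A bound on $\alpha$ bounds $V$, and then $Z_i$ through (5c). The sublevel sets are thus compact, and the minimum is attained.

The cone $\mathcal C$ is $\sigma$-invariant. To see this, replace $P$ by $P'=\Lambda^\top P\Lambda$ and $Z$ by

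$$\operatorname{diag}(1,\Lambda)^\top Z\operatorname{diag}(1,\Lambda)+\operatorname{diag}\big(\varphi_0^\top(P-P')\varphi_0,\,0\big).$$

Every consistent system moves to $x^+=Fv_0=Ev_1$, where $\sigma v$ satisfies (7). Hence

$$\alpha_q(x^+)\le\alpha_q(x)-x^\top Qx-u^\top Ru .$$

This gives recursive feasibility, constraint satisfaction, the cost bound and convergence to the origin.

Each feasible $x$ equals $Ev_0$ for a unique $v\in\mathcal L$. This $v$ depends linearly on $x$ and has components in $\mathcal E$. For small $x$, the sequence $f=w_iv$ satisfies $4D^2\|f\|_\infty\le1$, and Lemma 4 gives

$$2(1-f)=(1-f)^2+(1-f^2)\in\mathcal C .$$

Thus $x^\top Qx\le\alpha_q(x)\le\mathrm{const}\cdot|x|^2$ for feasible $x$ near the origin, which proves stability.

**(ii)** Take $c\ge\max\{2c_1,500\}$, so that $\gamma\le\varepsilon/(2\kappa)$. Let $v$ be feasible in Lemma 1 for the state $(1+\varepsilon)x$. Then $\|v\|_\infty\le\rho_+$. Take $v'$ from Lemma 3 and put $\tilde v=v'/(1+\varepsilon)$. We obtain $E\tilde v_0=x$, $\|\tilde v\|_2\le\|v\|_2$ and $\|\tilde v\|_\infty\le\rho_+$. Each sequence $f=w_i\tilde v\in\mathcal E$ satisfies

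$$-\kappa\le f_k\le\frac{1+\gamma\kappa}{1+\varepsilon}\le1-\frac\varepsilon4 .$$

It remains to prove $1-f\in\mathcal C$. Put $y=(f+\kappa)/(1+\kappa)$ and $\ell=q^2$. The sequence $y$ and its limit $y_\infty$ take values in $[0,1-\varepsilon/(8\kappa)]$. Hence $g=y^\ell-y_\infty^\ell$ lies in $\mathcal F$, and both $\|g\|_\infty$ and $y_\infty^\ell$ are at most $\vartheta=e^{-\ell\varepsilon/(8\kappa)}$. Consider the identity

$$2\ell(1-y)=\big(y^{2\ell}-2\ell y+2\ell-1\big)+\big(g-y_\infty^\ell\big)^2+\big(1-2y_\infty^{2\ell}-2g^2\big).$$

The first term is a nonnegative univariate polynomial in $y$. It is therefore a sum of squares of polynomials of degree at most $\ell$, and lies in $\mathcal C$. So does the second term. By Lemma 4, the third term lies in $\mathcal C$ if $34D^4\vartheta^2\le1$. This holds because, by (4),

$$\ln(34D^4)\le4+112\,n\ln q\le 125\,nq\le \frac{q^2\varepsilon}{4\kappa}.$$

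Thus $1-f=(1+\kappa)(1-y)\in\mathcal C$, and $\alpha_q(x)\le\|v\|_2^2$. Taking the infimum over $v$ proves (6). ∎

**Remark 1.** Problem (5) has $O((n+m)D+rD^2)$ variables. With $q=\lceil cn^8\kappa/\varepsilon\rceil$, we have $D\le(2n\kappa/\varepsilon)^{O(n)}$, which is polynomial in $\kappa/\varepsilon$ for fixed $n$. The same basis serves all initial states. The exponents have not been optimized.

**Remark 2.** Under Assumption 1, Theorem 1 recovers every initial state and cost bound certified by problem (13) of Nguyen et al. (2023). Their inequalities are strict, so a solution at $x$ with bound $\alpha$ remains a solution at $(1+\varepsilon)x$ for some $\varepsilon>0$. Then (6) gives $\alpha_q(x)\le\alpha$ for all large $q$. Their inequality (13b) also forces $p=n+m$, which is not needed here. On the other hand, their controller is a static linear gain, whereas ours is in general nonlinear.

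## 4. Approximation and Certification of Trajectories

### 4.1 Proof of Lemma 3

We average $v$ over time shifts that almost preserve the phases of all poles, using longer windows as the faster modes die out. Averaging respects convex constraints and leaves a sequence of bounded complexity. The main task is to show that it almost respects the dynamics.

Averaging over such Bohr sets is a classical device; compare Bożejko and Pełczyński (1979) and Tao and Vu (2006, Section 4.4). The commutator estimates are modelled on quasicentral approximate units (Arveson, 1977).

We write $\lesssim$ for inequality up to an absolute constant, and $[X,Y]=XY-YX$. The case $v=0$ is trivial, so normalize $\|v\|_\infty=1$ and put $\omega=1/\|v\|_2$. For sequences $y\in\ell_2$ and operators $X$, define

$$\|y\|_\omega=\max\{\|y\|_\infty,\ \omega\|y\|_2\},\qquad \|X\|_*=\sup_{y\ne0}\frac{\|Xy\|_\infty}{\|y\|_\omega}.$$

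Thus $\|v\|_\omega=1$, and $\|X\|_*$ is at most the $\ell_\infty$-gain of $X$.

**Step 1: the projector onto $\mathcal B_0$.** Apply Lemma 2 to $\mathcal L$ in the order (2). Since $\mathcal B_0\perp\ker M^*$, the closed space $\mathcal M=M^*\mathcal B=M^*\mathcal B_0$ satisfies $M\mathcal M=\mathcal B_0$. It is $\sigma$-invariant because $M^*$ commutes with $\sigma$. It is $\sigma^*$-invariant because $M$ commutes with $\sigma^*$.

Hence $\mathcal M$ is also invariant under $I-\sigma^*\sigma$, which keeps only the first sample. It follows that $\mathcal M=\ell_2(\mathcal N)$ for a subspace $\mathcal N\subseteq\mathbb C^p$. The orthogonal projector onto $\mathcal B_0$ is therefore

$$\Pi_0=M\Pi_{\mathcal N}M^*, \tag{8}$$

where $\Pi_{\mathcal N}$ is a constant orthogonal projection matrix. By Lemma 2(b), the gain of $\Pi_0$ is $\lesssim n^2$ in both $\|\cdot\|_\infty$ and $\|\cdot\|_\omega$.

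**Step 2: the averaging operator.** Let $s$ be the number of indices with $\delta_j\ge\omega^2/q^2$. Let $\langle\theta\rangle$ be the distance from $\theta$ to $2\pi\mathbb Z$. For $i\le s$ and integers $h\ge0$, define the subadditive function

$$N_i(h)=q\max\{\delta_ih,\langle\theta_1h\rangle,\dots,\langle\theta_\nu h\rangle\}.$$

Let $h_i\ge0$ be a random integer with probabilities proportional to $e^{-N_i(h)}$. Define $(\mu_iy)_k=\mathbb E\,y_{k+h_i}$. We claim that

$$\mathbb E\max\{\delta_ih_i,\langle\theta_1h_i\rangle,\dots,\langle\theta_\nu h_i\rangle\}\le5n/q. \tag{9}$$

Let $\mathsf n(t)=\#\{h\ge0:N_i(h)\le t\}$. On the set $\{N_i\le2t\}$, split the range of $\delta_ih$ into two intervals of length $t/q$, and the range of each phase into four. Within each resulting cell, subtracting the smallest element gives distinct nonnegative integers with $N_i\le t$. Hence $\mathsf n(2t)\le2\cdot4^n\,\mathsf n(t)$, and

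$$\mathbb E\,e^{N_i(h_i)/2}=\frac{\int_0^\infty \mathsf n(2t)e^{-t}dt}{\int_0^\infty \mathsf n(t)e^{-t}dt}\le2\cdot4^n .$$

Jensen's inequality now gives (9).

Let $\chi_i(k)=\lambda_i^k$, regarded as a multiplication operator. Set $\chi_0=0$, $\mu_{s+1}=0$ and $\Delta_i=\mu_i-\mu_{i+1}$. Define

$$S=\sum_{i=1}^s(\chi_i-\chi_{i-1})\mu_i=\sum_{i=1}^s\chi_i\Delta_i ,$$

with $S=0$ if $s=0$. Since $\chi_{i-1}\le\chi_i\le1$, the matrix of $S$ is nonnegative and has row sums at most one. Therefore

$$(Sv)_k\in\overline{\operatorname{Co}}\{0,v_0,v_1,\dots\}. \tag{10}$$

Each $\chi_i$ is nonincreasing and $\delta_i/q$-Lipschitz. For $0\le h\le l$, this gives

$$(\chi_i-\chi_{i-1})(l-h)\le(\chi_i-\chi_{i-1})(l)+\delta_ih/q .$$

By (9), the column sums of $S$ are at most $1+5n^2/q^2$. Schur's test yields

$$\|Sy\|_2^2\le(1+5n^2/q^2)\|y\|_2^2. \tag{11}$$

**Step 3: a single pole.** We show that, for every $j\le\nu$,

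$$\|[S,b_j^*]\|_*+\|O_j(S-I)\|_*+\|(S-I)O_j\|_*\lesssim n^2/q. \tag{12}$$

Note that $[S,b_j^*]=[S,H_j]$. If $j>s$, then (3) shows that $H_j$ and $O_j$ map $\ell_2$ to $\ell_\infty$ with norm at most $\sqrt{2\delta_j}\le\sqrt2\,\omega/q$. The gains of $S$ on $\ell_2$ and $\ell_\infty$ are at most two, so (12) follows.

For $j\le s$, we use two groups of estimates.

*(A) If $i\le j$ and $\chi$ is nonincreasing with values in $[0,1]$, then $H_j\chi(\mu_i-I)$, $O_j\chi(\mu_i-I)$ and $(\mu_i-I)O_j$ have $\ell_\infty$-gain $\lesssim n/q$.*

Up to a unimodular factor, each row of $H_j\chi$ or $O_j\chi$ has the form $\mathsf m(l)e^{-\mathrm i\theta_jl}$. Here $\mathsf m\ge0$ vanishes before some index and is nonincreasing from that index on, with $\mathsf m\le2\delta_j$ and $\sum_l\mathsf m(l)\le2$. Translating such a row by $h$ changes it by at most $4\delta_jh+2\langle\theta_jh\rangle$ in $\ell_1$. Since $\delta_j\le\delta_i$, the first two bounds follow from (9). For the third, use $\mu_iO_j=(\mathbb E\,a_j^{h_i})O_j$ and $|a_j^h-1|\le\delta_jh+\langle\theta_jh\rangle$.

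*(B) If $j\le i\le s$, then $[H_j,\chi_i]$, $O_j(\chi_i-1)$ and $(\chi_i-1)O_j$ have $\ell_\infty$-gain $\lesssim1/q$.*

Indeed, $\chi_i$ is $\delta_j/q$-Lipschitz and $\chi_i(0)=1$. The claim follows from (3) and the bounds

$$(1-|a_j|^2)\sum_{l\ge1} l|a_j|^{l-1}\le2/\delta_j,\qquad k|a_j|^k\le1/\delta_j .$$

Now $H_j$ commutes with every $\mu_i$, so

$$[H_j,S]=\sum_{i<j}\big(H_j\chi_i\Delta_i-\chi_iH_j\Delta_i\big)+\sum_{i=j}^s[H_j,\chi_i]\Delta_i .$$

In the first sum, write $\Delta_i=(\mu_i-I)-(\mu_{i+1}-I)$ and apply (A). In the second sum, apply (B). This bounds the first term of (12). The other two terms are bounded in the same way from

$$S-I=\sum_{i<j}\chi_i\Delta_i+(\mu_j-I)+\sum_{i=j}^s(\chi_i-1)\Delta_i ,$$

using that $\Delta_iO_j$ equals $O_j$ times a scalar of modulus at most two. This proves (12).

Since $b_j^*b_j=I$ and $O_jb_j=0$, we also have

$$[S,b_j]=O_j(S-I)b_j+b_j[b_j^*,S]b_j .$$

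The gains of $b_j$ are at most three, so $\|[S,b_j]\|_*\lesssim n^2/q$.

**Step 4: the dynamics.** The operator $S$ commutes with constant matrices. Expand its commutator with a product of at most $n$ factors $M_j$, or with the adjoint of such a product. There are at most $n$ terms. Each consists of a single commutator between two operators of gain $\lesssim n$, by Lemma 2(b). The resulting $\|\cdot\|_*$-norm is therefore $\lesssim n^5/q$.

By (8), it follows that $\|[\Pi_0,S]\|_*\lesssim n^6/q$. Lemma 2(a) gives

$$(S-I)\Pi_{\mathcal L}=\sum_j\big([S,M_{<j}]O_j+M_{<j}(S-I)O_j\big)\xi_j\xi_j^*M_{<j}^*,$$

so $\|(S-I)\Pi_{\mathcal L}\|_*\lesssim n^7/q$.

Write $v=v^L+v^0$ with $v^L=\Pi_{\mathcal L}v$ and $v^0=\Pi_0v$. Then $\|v^0\|_\omega\lesssim n^2$. Put $\hat v=v^L+\Pi_0Sv^0$, so that

$$\hat v-Sv=(I-S)\Pi_{\mathcal L}v+[\Pi_0,S]v^0 .$$

The preceding bounds, the orthogonality of $\mathcal L$ and $\mathcal B_0$, and (11) give

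$$\|\hat v-Sv\|_\infty\lesssim n^8/q,\qquad\|\hat v\|_2^2\le(1+5n^2/q^2)\|v\|_2^2. \tag{13}$$

**Step 5: polynomial approximation.** Fix $i\le s$. Let $g=\mu_iv^0$ and $Y=\|v^0\|_\infty\lesssim n^2$. For $h\ge0$, subadditivity of $N_i$ gives

$$\mathbb P(h_i=l)\ge e^{-N_i(h)}\,\mathbb P(h_i=l-h)\qquad\forall l .$$

The laws of $h_i$ and $h_i+h$ thus differ by at most $2N_i(h)$ in $\ell_1$. Hence $|g_{k+h}-g_k|\le2N_i(h)Y$.

Put $t_k=\lambda_i^k$ and $\zeta_k=(\cos\theta_jk,\sin\theta_jk)_{j\le\nu}$. We have $-\ln\lambda_i\ge\delta_i/q$ and $\langle\theta\rangle\le\frac\pi2|e^{\mathrm i\theta}-1|$. The map $(\ln t_k,\zeta_k)\mapsto g_k$ is therefore $2q^2Y$-Lipschitz.

By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extend our map, and project its values onto the ball of radius $Y$. Regard the result as a function $\Gamma(t,\zeta)$ on $[0,1]\times[-1,1]^{2\nu}$, with $\Gamma(0,\cdot)=0$. For $t>0$ we have $\min\{1,|\ln(t'/t)|\}\le2|t'-t|/t$, and so

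$$|\Gamma(t',\zeta')-\Gamma(t,\zeta)|\le2q^2Y\big(2|t'-t|/t+|\zeta'-\zeta|\big).$$

Let $\mathsf p_i$ be the tensor Bernstein polynomial of $\Gamma$ of degree $d=q^9$ in each variable. Its value at $(t,\zeta)$ is $\mathbb E\,\Gamma(t',\zeta')$, where the rescaled binomial variables satisfy $\mathbb E|t'-t|^2\le t/d$ and $\mathbb E|\zeta'-\zeta|^2\le2n/d$. Consequently,

$$|\mathsf p_i(\lambda_i^k,\zeta_k)-(\mu_iv^0)_k|\lesssim q^2Y\sqrt{n/d}\;\lambda_i^{-k/2}.$$

Define $f_k=\sum_{i\le s}(\chi_i-\chi_{i-1})(k)\,\mathsf p_i(\lambda_i^k,\zeta_k)$. Since $0\le\chi_i-\chi_{i-1}\le\chi_i$,

$$|f_k-(Sv^0)_k|\lesssim q^2Y\sqrt{n/d}\,\sum_{i\le s}\lambda_i^{k/2}.$$

For $i\le s$ we have $\sum_k\lambda_i^k=q/\delta_i\le q^3/\omega^2$. Therefore

$$\|f-Sv^0\|_\omega\lesssim n^{3/2}q^{7/2}Y/\sqrt d\lesssim n^4/q. \tag{14}$$

**Step 6: conclusion.** Put $v'=v^L+\Pi_0f$. This is a real element of $\mathcal B$ with $Ev'_0=Ev_0$. By (14),

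$$\|v'-\hat v\|_\infty\lesssim n^6/q,\qquad\|v'-\hat v\|_2\lesssim (n^4/q)\|v\|_2 .$$

Together with (10) and (13), these give both inequalities of the lemma.

By construction, $f$ is annihilated by $\Xi=\prod_{z\in\mathcal Z}(\sigma-z)$. Since $\Xi$ commutes with $M^*$ and $\Pi_{\mathcal N}$, we get $M^*\Xi v'=\Pi_{\mathcal N}M^*\Xi f=0$. Thus $\Xi v'\in\mathcal L$, and $\mathcal L$ is annihilated by $\prod_j(\sigma-a_j)$. The components of $v'$ therefore lie in $\mathcal E$. ∎

### 4.2 Proof of Lemma 4

Apply Lemma 2 to the scalar space $\mathcal F$. In this proof, $a_1,\dots,a_D$ are the eigenvalues of $\sigma$ on $\mathcal F$, ordered so that $\tau_j=1-|a_j|^2$ is nondecreasing. Put $\tau_0=0$ and $e_j(k)=\sqrt{\tau_j}\,a_j^k$.

The sequences $M_{<j}e_j$ form an orthonormal basis of $\mathcal F$, known as the Takenaka–Malmquist basis. Let $\hat f_j$ be the coordinates of $f\in\mathcal F$ in this basis, and define the quadratic form

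$$\mathcal V(f)=D\sum_j\tau_j|\hat f_j|^2=D\sum_j(\tau_j-\tau_{j-1})\,\|M_{<j}^*f\|_2^2 .$$

It has three properties.

1. $\mathcal V(\sigma f)\le\mathcal V(f)$. This follows from the second expression, since $M_{<j}^*$ commutes with $\sigma$.
2. $f(0)^2\le\mathcal V(f)$. This follows from Cauchy–Schwarz and $|(M_{<j}e_j)(0)|\le\sqrt{\tau_j}$.
3. $\mathcal V(f)\le16D^4\|f\|_\infty^2$. Indeed, Lemma 2(b) gives $\sqrt{\tau_j}\,|\hat f_j|\le2\|M_{<j}^*f\|_\infty\le4D\|f\|_\infty$.

Write $g_k=\mathsf c^\top\varphi_k$. Since the $\varphi_l$ span $\mathbb R^D$, the sequence $g^\xi=(\mathsf c^\top\Lambda^k\xi)_k$ is a combination of shifts of $g$ for every $\xi\in\mathbb R^D$. It therefore lies in $\mathcal F$. Define $P$ by $\xi^\top P\xi=\mathcal V(g^\xi)$. The three properties become

$$\Lambda^\top P\Lambda\preceq P,\qquad \mathsf c\mathsf c^\top\preceq P,\qquad\varphi_0^\top P\varphi_0\le16D^4\|g\|_\infty^2 .$$

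This $P$ and $Z=\operatorname{diag}\big(16D^4\|g\|_\infty^2-\varphi_0^\top P\varphi_0,\ P-\mathsf c\mathsf c^\top\big)$ give the required representation. ∎

**Remark 3.** The large constant in Lemma 4 is harmless because Theorem 1 applies the lemma to an $\ell$-th power. Using powers to reduce such constants is a known technique; see Barvinok (2002) and, for impulse response bounds, Abate et al. (2020).

## 5. A Lower Bound for Linear Parametrizations

For one input, the predicted inputs in (5) lie in a space of dimension $D$ that does not depend on $x$. The next theorem shows that an exponent linear in $n$ is necessary for any such space, even if it is tailored to the plant. It covers finite horizons with a linear terminal controller, move blocking and Laguerre expansions.

**Theorem 2.** For every even $n\ge8$ there is $c_n>0$ with the following property. For each $\varepsilon\in(0,1]$ there is a controllable single-input plant of order $n$, with unit box constraints, $Q=I$, $R=1$ and full-rank data, such that the following holds. If a linear space $\mathcal I$ of input sequences contains an admissible input for every $x$ with $J^*((1+\varepsilon)x)<\infty$, then

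$$\dim\mathcal I\ge c_n\,\varepsilon^{-(n-6)/24}.$$

*Proof.* Constants in this proof may depend on $n$. We may assume that $\varepsilon$ is small and that $\mathcal I$ is finite-dimensional and consists of bounded sequences.

Put $g=n/2$, and choose $\theta_1,\dots,\theta_g$ so that they and $2\pi$ are rationally independent. For a small $\eta>0$, fixed below, consider the plant with complex coordinates

$$x_j(k)=(1-\eta)e^{\mathrm i\theta_j}x_j(k+1)+\eta u(k),\qquad j=1,\dots,g .$$

Its eigenvalues are distinct and all modes are actuated, so it is controllable. Let $\mathbb E$ denote the average over $k$ with weights $\eta(1-\eta)^k$. Bounded trajectories satisfy $x_j(0)=\mathbb E[e^{\mathrm i\theta_jk}u(k)]$. Through this formula, every finitely supported input with $|u|\le1$ defines an admissible trajectory of finite cost.

For $\phi$ in the torus $\mathbb T^g$, put $h_\phi(k)=\sum_j\cos(\theta_jk-\phi_j)$. Then $\mathbb E[h_\phi u]$ is a linear function of $x(0)$. Take the initial state belonging to a long truncation of $\operatorname{sgn}h_\phi$, and divide it by $1+\varepsilon$. By hypothesis, some $u\in\mathcal I$ with $|u|\le1$ satisfies

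$$\mathbb E\big[|h_\phi|\,|\operatorname{sgn}h_\phi-u|\big]=\mathbb E|h_\phi|-\mathbb E[h_\phi u]\le(g+1)\varepsilon .$$

In the weighted space $L_2(\mathbb E)$, it follows that

$$\operatorname{dist}^2(\operatorname{sgn}h_\phi,\mathcal I)\le4\,\mathbb P(|h_\phi|\le\sqrt\varepsilon)+2(g+1)\sqrt\varepsilon .$$

The average of the right-hand side over $\phi$ is $\lesssim\varepsilon^{1/4}$, as one sees by integrating first over $\phi_1$. Let $\hat f(\beta)$ be the Fourier coefficients of $f(\phi)=\operatorname{sgn}\sum_j\cos\phi_j$, and let $e_\beta(k)=e^{\mathrm ik\beta^\top\theta}$. Parseval's identity in $\phi$ gives

$$\sum_{\beta\in\mathbb Z^g}|\hat f(\beta)|^2\operatorname{dist}^2(e_\beta,\mathcal I)\lesssim\varepsilon^{1/4}. \tag{15}$$

We next show that, for $L\ge1$,

$$\sum_{|\beta|_\infty>L}|\hat f(\beta)|^2\gtrsim L^{-2},\qquad\max_{|\beta|_\infty>L}|\hat f(\beta)|^2\lesssim L^{-n/3}. \tag{16}$$

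On the set of positive measure where $|\sum_{j\ge2}\cos\phi_j|<1/2$, the function $f$ equals $+1$ and $-1$ on two arcs in $\phi_1$, each of length at least $2\pi/3$. Translating $\phi_1$ by $t\in(0,1]$ therefore changes $f$ by $\gtrsim t$ in squared $L_2$ norm. By Parseval, the same change is at most $t^2L^2$ plus four times the sum in (16). Taking $t$ to be a small multiple of $L^{-2}$ proves the first bound.

For the second bound, the formula $\operatorname{sgn}y=\frac2\pi\int_0^\infty\sin(ty)\,dt/t$ gives

$$|\hat f(\beta)|\le\int_0^\infty\prod_j|\mathsf J_{|\beta_j|}(t)|\,\frac{dt}t ,$$

where the $\mathsf J_l$ are Bessel functions. They satisfy $|\mathsf J_l(t)|\le\min\{1,(t/2)^l/l!\}$ and $|\mathsf J_l(t)|\le t^{-1/3}$, the latter by Landau (2000). Splitting the integral at $|\beta|_\infty/2$ gives

$$|\hat f(\beta)|\lesssim(e/4)^{|\beta|_\infty}+|\beta|_\infty^{-g/3},$$

which completes the proof of (16).

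Choose a finite set $\Omega\subset\{|\beta|_\infty>L\}$ that carries half of the sum in (16). As $\eta\to0$, the Gram matrix of $(e_\beta)_{\beta\in\Omega}$ tends to the identity. Fix $\eta$ so that its norm is at most two. The squared norms of the projections of these unit vectors onto $\mathcal I$ then sum to at most $2\dim\mathcal I$. Hence (15) and (16) imply

$$L^{-2}\lesssim\varepsilon^{1/4}+L^{-n/3}\dim\mathcal I .$$

With $L$ a small multiple of $\varepsilon^{-1/8}$, this gives $\dim\mathcal I\gtrsim L^{n/3-2}$, which is the claim. ∎

## 6. Example

The following variant of the stiff example of Feron (1994) shows that an ellipsoid cannot achieve (6) uniformly, even after a fixed number of free moves. Consider

$$x_j(k+1)=(1+\eta_j)x_j(k)-\eta_ju(k),\qquad j=1,2,$$

with $\eta_1=\eta\in(0,1)$ and $\eta_2=\eta^2$. Take the constraints $|x_1|,|x_2|,|u|\le1$, the weights $Q=I$ and $R=1$, and any full-rank data. Then $\kappa=\sqrt3$ for every $\eta$. Bounded trajectories satisfy

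$$x_j(0)=\sum_{k\ge0}\eta_j(1+\eta_j)^{-k-1}u(k).$$

**Informative states.** Apply $u=1$ until time $\eta^{-3/2}$, then $u=\pm1$ until time $\eta^{-3}$, and $u=0$ afterwards. The corresponding initial states tend to $(1,\pm1)$ as $\eta\to0$. By symmetry and convexity, $J^*$ is finite at any given point of $(-1,1)^2$ once $\eta$ is small.

**States certified by an ellipsoid.** Put $g_j(z)=\eta_j/(1+\eta_j-z)$ and

$$g(z)=g_1(z)\,\frac{1-(1+\eta_2)z}{1+\eta_2-z}=s\,g_1(z)-(1+s)g_2(z),\qquad s=\frac{\eta_1+\eta_2+\eta_1\eta_2}{\eta_1-\eta_2}>1 .$$

Then $|g|\le1$ on the closed unit disc. Suppose that the LMIs of Nguyen et al. (2023) hold at $x$, with matrix $N$ and gain $K$. Then $\Phi=N^{-1/2}(A+BK)N^{1/2}$ is a contraction, $|KN^{1/2}|\le1$ and $|N^{-1/2}x|\le1$. Von Neumann's inequality, $\|g(\Phi)\|\le\max_{|z|\le1}|g(z)|$, gives

$$sx_1-(1+s)x_2=Kg(A+BK)x\le1 .$$

A state $(t,-t)$ can thus be certified only if $t<1/3$. An admissible move changes each coordinate by at most $2\eta$. With $h$ free moves before the ellipsoid, one therefore still needs $t<1/3+2h\eta$.

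**Comparison.** To certify $(0.9,-0.9)$, such a scheme needs more than $1/(4\eta)$ free moves. By Theorem 1 with $\varepsilon=0.05$, problem (5) certifies this state with one fixed value of $q$ for all sufficiently small $\eta$.

## 7. Conclusions and Outlook

For linear time-invariant systems with noise-free data and bounded polytopic constraints, LMI-based MPC can match every causal controller in domain and cost, up to a scaling of the initial state by $1+\varepsilon$. The required size is bounded in terms of the dimensions, the design specifications and $\varepsilon$ alone. The exponent of $1/\varepsilon$ is linear in the system order, and no linear parametrization can avoid this.

The result does not cover noisy data or the polytopic and Lur'e systems that Nguyen et al. (2023) also treat. Extensions to these settings remain open. It would also be useful to find out how small the basis can be made on typical plants, since the proven constants are far too large for direct computation.

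## References

Abate, M., Klett, C., Coogan, S., and Feron, E. (2020). Performance analysis and non-quadratic Lyapunov functions for linear time-varying systems. arXiv:2009.00727.

Arveson, W. (1977). Notes on extensions of C\*-algebras. *Duke Math. J.*, 44.

Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comput. Math.*, 2.

Berberich, J., Köhler, J., Müller, M.A., and Allgöwer, F. (2021). Data-driven model predictive control with stability and robustness guarantees. *IEEE Trans. Autom. Control*, 66(4).

Boyd, S. and Doyle, J. (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9.

Bożejko, M. and Pełczyński, A. (1979). An analogue in commutative harmonic analysis of the uniform bounded approximation property of Banach space. *Séminaire d'Analyse Fonctionnelle 1978–1979*, École Polytechnique.

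Chmielewski, D. and Manousiouthakis, V. (1996). On constrained infinite-time linear quadratic optimal control. *Systems & Control Letters*, 29.

Coulson, J., Lygeros, J., and Dörfler, F. (2019). Data-enabled predictive control: In the shallows of the DeePC. *European Control Conference*.

Fantuzzi, G. and Goluskin, D. (2020). Bounding extreme events in nonlinear dynamics using convex optimization. *SIAM J. Appl. Dyn. Syst.*, 19.

Feron, E. (1994). *Linear Matrix Inequalities for the Problem of Absolute Stability of Control Systems*. Ph.D. thesis, Stanford University.

Kothare, M.V., Balakrishnan, V., and Morari, M. (1996). Robust constrained model predictive control using linear matrix inequalities. *Automatica*, 32(10).

Landau, L.J. (2000). Bessel functions: monotonicity and bounds. *J. London Math. Soc.*, 61.

Muehlebach, M. and D'Andrea, R. (2016). Parametrized infinite-horizon model predictive control for linear time-invariant systems with input and state constraints. *American Control Conference*.

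Nguyen, H.H., Friedel, M., and Findeisen, R. (2023). LMI-based data-driven robust model predictive control. arXiv:2303.04777.

Scokaert, P.O.M. and Rawlings, J.B. (1998). Constrained linear quadratic regulation. *IEEE Trans. Autom. Control*, 43(8).

Tao, T. and Vu, V. (2006). *Additive Combinatorics*. Cambridge University Press.

van Waarde, H.J., Eising, J., Trentelman, H.L., and Camlibel, M.K. (2020). Data informativity: A new perspective on data-driven analysis and control. *IEEE Trans. Autom. Control*, 65(11).

van Waarde, H.J. and Mesbahi, M. (2020). Data-driven parameterizations of suboptimal LQR and $H_2$ controllers. *IFAC-PapersOnLine*; arXiv:1912.07671.

Wang, L. (2004). Discrete model predictive controller design using Laguerre functions. *J. Process Control*, 14.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54(4).

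Xie, Y., Berberich, J., and Allgöwer, F. (2023). Data-driven min-max MPC for linear systems. arXiv:2309.17307.

Xie, Y., Berberich, J., and Allgöwer, F. (2024). Data-driven min-max MPC for linear systems: Robustness and adaptation. arXiv:2404.19096.

Xie, Y., Berberich, J., and Allgöwer, F. (2026). Data-driven min-max MPC with integral quadratic constraints. arXiv:2606.01194.
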